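\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Hco}{H^{\mathrm{co}}}

\title{Extremal Dependence under Selectively Incomplete Observation:\\
An Ironed Fr\'echet--Hoeffding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When only two marginal distributions are known, one joint law maximizes every measure of concordance. This can fail once the marginals are combined with selectively incomplete records. I determine what replaces it, under any observation mechanism. The extremal laws are obtained by ironing a single identified function of one variable. Sharp bounds on the covariance, Spearman's rho, Kendall's tau and general supermodular expectations follow by isotonic regression. I give a necessary and sufficient condition for the pointwise Fr\'echet--Hoeffding bounds to be uniformly sharp. Integrating those bounds overstates the length of an identified interval by a factor of at most two, and this factor is attained. For any number of outcomes, I characterize the observation designs under which their sum always has a most dispersed completion.
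\end{abstract}

\section{Introduction}

Empirical studies of dependence rarely report one ordinate of a joint distribution. They report a rank--rank slope across generations, a correlation between potential outcomes, or the variance of a treatment effect. The classical Fr\'echet--Hoeffding (FH) bounds \citep{Hoeffding,Frechet} handle all of these at once, because each bivariate bound is itself a joint distribution. \citet{Tabri} tightens the FH bounds by adding selectively incomplete records to the known marginals. The tightened bounds are sharp at each point, but different points may require different joint laws. For two outcomes, that paper shows that one law attains each bound when every unit reveals at least one outcome. It also gives an example with unit nonresponse in which no law does. Which joint laws are extremal in general, and what are the sharp bounds on the parameters that are actually reported?

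Explicit answers to such questions have relied on a single extremal law. \citet{CSS} and \citet{Tchen} show that the comonotone coupling maximizes every supermodular expectation, and \citet{FGZ} apply this conditionally on covariates. \citet{TianPearl}, for binary outcomes, and \citet{Sakaguchi}, for general ones, combine experimental marginals with self-selected records. There each unit reveals exactly one outcome, so both marginals are identified within each treatment group and the conditional argument still applies. \citet{NutzWang} find another extremal coupling under monotone treatment response. Without known marginals, \citet{ZAB} give exact bounds on Spearman's footrule for incomplete samples. When item and unit nonresponse occur together, the marginals within observation patterns are not identified. To my knowledge, the extremal laws in this case have not been described.

I show that they are governed by one identified function $g$. If the outcomes were comonotone across incomplete records, $g(t)$ would be the mass of empty records with rank at most $t$. A cumulative mass cannot decrease, but $g$ can. An \emph{ironing} of $g$ is a nondecreasing function that follows $g$ and is flat wherever it leaves $g$; the name is borrowed from \citet{Myerson}. Each ironing defines an explicit joint law. The main theorem states that every compatible law is dominated in concordance by one of these laws. With continuous marginals, they are exactly the maximal laws.

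Three consequences follow. First, the sharp bound on a supermodular expectation is the value of a one-dimensional isotonic regression, which I solve explicitly. The same is true of Kendall's tau, although it is not linear in the law. When no record is complete, its sharp upper bound is one minus four times the $L^1$ error of the best monotone fit to $g$. Second, uniform sharpness of the pointwise bounds is equivalent to an observable monotonicity condition. Third, two compatible laws always span at least half of the pointwise interval at all thresholds simultaneously, and one half is the best constant.

The results apply to each pair of outcomes in a model of any dimension. They also cover experiments with a monotone binary post-treatment variable. In one illustration the sharp covariance bounds are $[1/9,5/9]$, while the pointwise bounds give $[-1/9,7/9]$ and leave the sign open.

Section~\ref{sec:setup} represents the problem in ranks, Section~\ref{sec:iron} describes the extremal laws, and Section~\ref{sec:bounds} derives the sharp bounds. Section~\ref{sec:disc} treats examples, sampling error and additional outcomes, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

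\section{Observed-data decomposition and rank representation}\label{sec:setup}

Let $X=(X_1,X_2)$ be a pair of real outcomes, and let $S\subseteq\{1,2\}$ list the recorded coordinates. The joint law of $(S,X)$ is arbitrary. As in \citet{Tabri}, the analyst knows the marginals $F_1,F_2$ and the subdistributions
\[
\mu_T(B)=\Pp(S=T,\ X_T\in B),\qquad T\subseteq\{1,2\},
\]
with masses $p_T$. A law $H$ on $\R^2$ is \emph{compatible} if it has marginals $F_1,F_2$ and equals $\sum_T\pi_T$, where $\pi_T$ is a nonnegative measure of mass $p_T$ with $X_T$-marginal $\mu_T$. A measure and its distribution function share a symbol. The inequality $H\le H'$ refers to distribution functions, and is the \emph{concordance order}.

Write $G=\mu_{\{1,2\}}$, $\mu_j=\mu_{\{j\}}$, $w=p_\varnothing$ and $m=1-p_{\{1,2\}}$, and assume $m>0$. The residual measure $R_j(B)=\Pp(j\notin S,\ X_j\in B)$ is identified by subtraction from $F_j$. Hence so is $\nu_j=\mu_j+R_j$, the distribution of $X_j$ over incomplete records, which has mass $m$. Let $Q_j(t)=\inf\{x:\nu_j(x)\ge t\}$ for $0<t<m$, and put
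\[
\alpha_j(t)=\int_0^t\frac{\mathrm d\mu_j}{\mathrm d\nu_j}(Q_j(z))\dd z,
\qquad \rho_j(t)=t-\alpha_j(t),\qquad t\in[0,m].
\]
Both functions are nondecreasing, with $\alpha_j(\nu_j(x))=\mu_j(x)$ and $\rho_j(\nu_j(x))=R_j(x)$.

A \emph{rank completion} is a triple $(\gamma_1,\gamma_2,\gamma_\varnothing)$ of nonnegative measures on $[0,m]^2$ whose sum $C$ has Lebesgue marginals, and such that the $j$th marginal of $\gamma_j$ is $\alpha_j$ for $j=1,2$.

\begin{lemma}[Rank representation]\label{lem:rank}
The compatible laws are exactly those of the form
\begin{equation}\label{eq:HC}
H(x,y)=G(x,y)+C(\nu_1(x),\nu_2(y)),
\end{equation}
where $C$ is the sum of a rank completion.
\end{lemma}

A function of $(u,v)$ is read as a function of $(x,y)$ through $u=\nu_1(x)$ and $v=\nu_2(y)$. The analysis uses three identified functions:
\begin{gather*}
g(t)=t-\alpha_1(t)-\alpha_2(t),\\
\ell(u,v)=(u\wedge v)-\alpha_1(u)-\alpha_2(v),\qquad
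h(u,v)=(u\vee v)-\alpha_1(u)-\alpha_2(v).
\end{gather*}
The function $g$ is continuous, with $g(0)=0$ and $g(m)=w$. Moreover,
\begin{equation}\label{eq:between}
\ell(u,v)\le g(t)\le h(u,v)\qquad\text{for }u\wedge v\le t\le u\vee v.
\end{equation}
Indeed, if $u\le t\le v$, then
\[
\ell=\rho_1(u)-\alpha_2(v)\le\rho_1(t)-\alpha_2(t)=g(t)=\rho_2(t)-\alpha_1(t)\le\rho_2(v)-\alpha_1(u)=h,
\]
and the case $v\le u$ is symmetric.

Call $V:[0,m]\to[0,w]$ \emph{admissible} if $V(0)=0$, $V(m)=w$, and both $V$ and $\rho_1-V$ are nondecreasing. Such a function is $1$-Lipschitz. Define
\begin{equation}\label{eq:CV}
C_V(u,v)=\min\{\alpha_1(u)+V(u),\,\rho_2(v)\}+\min\{\rho_1(u)-V(u),\,\alpha_2(v)\}.
\end{equation}

\begin{proposition}[Reduction to one function]\label{prop:V}
For every rank completion, the first marginal $V$ of $\gamma_\varnothing$ is admissible and $C\le C_V$. Conversely, for every admissible $V$, the function $C_V$ is the sum of a rank completion. Its support is the union of two comonotone sets, and
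\begin{equation}\label{eq:dist}
C_V(u,v)=(u\wedge v)-\dist\bigl(V(u),[\ell(u,v),h(u,v)]\bigr).
\end{equation}
\end{proposition}

Let $H_V$ be the law associated with $C_V$ by \eqref{eq:HC}. Maximizing \eqref{eq:dist} over $V(u)\in[0,w]$ gives
\begin{equation}\label{eq:env}
\overline C(u,v)=\min\{u,\ v,\ \rho_1(u)+\rho_2(v),\ \alpha_1(u)+\alpha_2(v)+w\}.
\end{equation}
Through \eqref{eq:HC}, this is the sharp pointwise bound $\overline H$ of \citet[Corollary~S1.2]{Tabri}. Writing $z^\circ=\min\{\max\{z,0\},w\}$, one has
\begin{equation}\label{eq:clip}
\overline C(u,v)-C_V(u,v)=\dist\bigl(V(u),[\ell^\circ,h^\circ]\bigr).
\end{equation}

Lower bounds follow by reflection. The map $C\mapsto u-C(u,m-v)$ reverses the concordance order. It sends rank completions onto those of the problem in which $\alpha_2(v)$ is replaced by $p_{\{2\}}-\alpha_2(m-v)$. This yields the pointwise lower bounds $\underline C$ and $\underline H$. Each statement below about upper bounds has a mirror image, obtained by making this replacement and reading $v=m-\nu_2(y)$.

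\section{Exact ironing reduction and extremal laws}\label{sec:iron}

By \eqref{eq:between} and \eqref{eq:dist}, the best choice at every threshold would be $V=g$. In general $g$ is not admissible. An \emph{ironing} of $g$ is a continuous nondecreasing function $W:[0,m]\to[0,w]$, with $W(0)=0$ and $W(m)=w$, that is constant on each component of the open set $\{W\ne g\}$.

\begin{theorem}[Ironed Fr\'echet--Hoeffding theorem]\label{thm:iron}
\leavevmode
\begin{enumerate}
\item[(i)] Every ironing $W$ is admissible, so $H_W$ is compatible.
\item[(ii)] For every compatible law $H$, there is an ironing $W$ such that $H\le H_W$.
\item[(iii)] If $\nu_1$ and $\nu_2$ have no atoms, then $W\mapsto H_W$ is a bijection from the ironings onto the compatible laws that are maximal in the concordance order.
\end{enumerate}
\end{theorem}

The extremal laws are easy to describe. By \eqref{eq:dist}, $C_W(t,t)=t-|W(t)-g(t)|$. Thus no mass crosses a rank at which $W=g$, and on the set of such ranks the two outcomes have equal rank. Each component of $\{W\ne g\}$ is a block that contains no empty records. Within a block, the recorded values of each outcome are matched in increasing order with the missing values of the other. When $w=0$, the only ironing is $W=0$, and the construction reduces to that of \citet[Proposition~S1.3]{Tabri}.

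Part (ii) produces one dominating law, so no averaging over ironings is needed. The sharp upper bound on \emph{any} concordance-increasing parameter is therefore its supremum over ironings. This includes nonlinear parameters such as Kendall's tau and the expected shortfall of $X_1+X_2$.

\section{Sharp dependence bounds and identifying information}\label{sec:bounds}

A \emph{score} is a supermodular function $c:\R^2\to\R$ that is left-continuous in each argument and satisfies $|c(x,y)|\le f_1(x)+f_2(y)$ for some real-valued $F_j$-integrable functions $f_j$. It defines a locally finite measure $\kappa$ by
\[
\kappa([x,x')\times[y,y'))=c(x',y')-c(x',y)-c(x,y')+c(x,y).
\]
For $c=xy$, which gives the covariance, $\kappa$ is Lebesgue measure. For Spearman's rho with continuous marginals it is $12F_1\otimes F_2$, and for a joint-CDF ordinate it is a point mass. If $H$ and $H'$ have marginals $F_1,F_2$, then $H-H'$ is $\kappa$-integrable and
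\begin{equation}\label{eq:hoeff}
\int c\dd H-\int c\dd H'=\int(H-H')\dd\kappa .
\end{equation}
This is Hoeffding's identity \citep{CSS}; the short argument is recalled in the Appendix.

Let $L_c$ and $U_c$ be the infimum and supremum of $\int c\dd H$ over compatible laws. The law $\Hco=G+(\nu_1\wedge\nu_2)$ has the right marginals and makes the incomplete records comonotone, but it need not be compatible. Inserting the pointwise bounds in \eqref{eq:hoeff} gives the finite outer bounds
\[
\overline U_c=\int c\dd\Hco-\int(\Hco-\overline H)\dd\kappa,\qquad
\underline L_c=\int c\dd\Hco-\int(\Hco-\underline H)\dd\kappa .
\]
For a level $s\in(0,w)$ and a rank $t\in[0,m]$, put
\[
\Lambda(s,t)=\kappa\{(x,y):\nu_1(x)<t,\ \ell>s\}+\kappa\{(x,y):\nu_1(x)>t,\ h<s\}.
\]
This is the $\kappa$-mass of the thresholds at which the pointwise bound is missed if the empty record at level $s$ is placed at rank $t$.

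\begin{theorem}[Sharp bounds for supermodular scores]\label{thm:formula}
For every score $c$,
\begin{align}
U_c&=\int c\dd\Hco-\min_V\int\dist\bigl(V(x),[\ell,h]\bigr)\dd\kappa(x,y)\label{eq:iso}\\
&=\overline U_c-\int_0^w\min_{t:\,g(t)=s}\Lambda(s,t)\dd s,\label{eq:level}
\end{align}
where $V$ ranges over all nondecreasing functions from $\R$ to $[0,w]$. Let $t(s)$ be the smallest minimizer in \eqref{eq:level}. Then $W(t)=\Leb\{s\in(0,w):t(s)\le t\}$ is an ironing, and $H_W$ attains $U_c$.
\end{theorem}

Formula \eqref{eq:iso} is an isotonic regression with a convex loss. The requirement that $R_1-V$ be nondecreasing does not appear in it. For discrete outcomes it can be solved by pooling adjacent violators \citep{BCU}. Formula \eqref{eq:level} gives the solution directly: at each level, one selects the best crossing of $g$. Solving an isotonic problem level by level is a standard device, and the proof orders the solutions by the method of \citet{Topkis}.

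For continuous marginals, Kendall's tau is $\tau(H)=4\int H\dd H-1$. It is quadratic in $H$, but it agrees with an affine functional on the extremal laws.

\begin{corollary}[Sharp bound on Kendall's tau]\label{cor:tau}
If $F_1$ and $F_2$ are continuous, the largest compatible value of Kendall's tau is
\[
\tau(\Hco)-4\min_V\int\dist\bigl(V(x),[\ell,h]\bigr)\dd(G+\Hco)(x,y),
\]
with $V$ as in \eqref{eq:iso}. If no record is complete, this equals
\[
1-4\min\Bigl\{\int_0^1|g(t)-V(t)|\dd t:\ V:[0,1]\to[0,w]\text{ nondecreasing}\Bigr\}.
\]
\end{corollary}

The bound $\overline H$ is \emph{uniformly sharp} if it is itself a compatible law.

\begin{corollary}[Uniform sharpness]\label{cor:unif}
The bound $\overline H$ is uniformly sharp if and only if
\begin{equation}\label{eq:unif}
\ell^\circ(x,y)\le h^\circ(x',y')\qquad\text{for all }x\le x'\text{ and all }y,y'.
\end{equation}
If $\nu_1$ and $\nu_2$ have no atoms, this holds if and only if $g^\circ$ is nondecreasing.
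\end{corollary}

When \eqref{eq:unif} fails, the pointwise bounds miss some of the information in the records. The next result determines how much they can miss.

\begin{theorem}[Uniform sharpness up to a factor of two]\label{thm:half}
There are compatible laws $H^+$ and $H^-$ such that
\[
H^+(x,y)-H^-(x,y)\ \ge\ \tfrac12\bigl(\overline H(x,y)-\underline H(x,y)\bigr)
\qquad\text{for all }(x,y)\in\R^2.
\]
Consequently, $U_c-L_c\ge\frac12(\overline U_c-\underline L_c)$ for every score $c$. The constant $\frac12$ cannot be increased, even for the covariance.
\end{theorem}

The two laws do not depend on the score. One may take $H^+=H_V$, where $V$ averages the past maximum and the future minimum of $g^\circ$, and let $H^-$ be its counterpart in the reflected problem.

\section{Discussion: classical bounds and additional outcomes}\label{sec:disc}

The counterexample of \citet[Section~S1]{Tabri} turns out to be a worst case. In that \emph{three-point example}, both marginals are uniform on $\{0,1,2\}$, the three incomplete patterns have mass $1/3$ each, and every recorded value equals $1$. The pointwise bounds are the classical ones and place the covariance in $[-2/3,2/3]$. The sharp interval is $[-1/3,1/3]$. Now give these records total weight $2/3$, and add complete records at $(0,0)$ and $(2,2)$ with mass $1/6$ each. The two intervals become $[-1/9,7/9]$ and $[1/9,5/9]$, so only the sharp one signs the covariance.

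A continuous version displays the whole family of extremal laws. Let both marginals be uniform on $[0,1]$, let no record be complete, and let $\mu_1=\mu_2$ be Lebesgue measure on $[1/3,2/3]$. Then $g$ rises to $1/3$, falls to $0$, and rises to $1/3$ again. The ironings are
\[
W_\lambda(t)=\max\{t\wedge\lambda,\ t-2/3\},\qquad 0\le\lambda\le1/3.
\]
The corresponding law exchanges two adjacent rank intervals of length $z=1/3-\lambda$, and two of length $\lambda$. Its Spearman and Kendall coefficients are $1-12(\lambda^3+z^3)$ and $1-4(\lambda^2+z^2)$. The sharp intervals are therefore $[-8/9,8/9]$ and $[-7/9,7/9]$, although the pointwise bounds are classical everywhere.

The same problem arises in experiments without any nonresponse. Suppose a binary post-treatment variable satisfies $D(1)\ge D(0)$, and the experiment identifies the laws of $(Y(0),D(0))$ and $(Y(1),D(1))$. Put $X=(Y(0),Y(1))$. Set $S=\{1\}$ when $D(0)=1$, $S=\{2\}$ when $D(1)=0$, and $S=\varnothing$ otherwise. The identified set for the law of $X$ is then the compatible set, with $w=\Pp(D(1)>D(0))$. Theorem~\ref{thm:formula} thus gives sharp bounds on the variance of the treatment effect.

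Formula \eqref{eq:iso} is also suited to estimation. The sample analogue of $R_j$ is typically a signed measure, in which case no law is compatible with the sample. The isotonic problem remains well defined. For finite $\kappa$, it states that $U_c$ is a known constant plus $\max_V\int\Psi_V\dd\kappa$, where
\[
\Psi_V(x,y)=G(x,y)+\min\{\mu_1(x)+V(x),R_2(y)\}+\min\{R_1(x)-V(x),\mu_2(y)\}.
\]
Given $n$ independent records, define $\widehat U_c$ by replacing $G$, $\mu_j$ and $w$ with their empirical versions, and $R_j$ with $F_j$ minus the empirical subdistribution of the recorded values of $X_j$.

\begin{proposition}[Sampling error]\label{prop:sample}
If $\kappa$ is finite, then for every $n\ge1$ and $\varepsilon>0$,
\[
\Pp\bigl(|\widehat U_c-U_c|>4\varepsilon\,\kappa(\R^2)\bigr)\le12e^{-2n\varepsilon^2}.
\]
\end{proposition}

Finally, consider $d\ge2$ outcomes, with $S\subseteq\{1,\ldots,d\}$ and compatibility defined as before. The identified set for a pair $(X_i,X_j)$ is that of the bivariate model with pattern $S\cap\{i,j\}$. To extend a bivariate completion, draw the full record from its conditional law given the reduced record, and draw each other missing $X_k$ from the normalized $R_k$. All the preceding results therefore apply to each pair separately.

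They do not extend to arbitrary scores of three outcomes. Let $(X_1,X_2)$ be always recorded and uniform on $\{(0,1),(1,0)\}$, and let $X_3$ be never recorded and uniform on $\{0,1\}$. Then $H(0,1,0)+H(1,0,0)=1/2$ is identified, while each term ranges over $[0,1/2]$. No positive constant can replace $\frac12$ in Theorem~\ref{thm:half} when $d=3$.

For the total $Z=\sum_jX_j$, however, the bivariate obstruction is the only one. A \emph{design} is a family $\mathcal T$ of patterns outside which $p_T=0$. Let $N_j=\{T\in\mathcal T:j\notin T\}$.

\begin{theorem}[Designs with a most dispersed total]\label{thm:lam}
The following are equivalent.
\begin{enumerate}
\item[(i)] For all data with design $\mathcal T$ and integrable marginals, one compatible law maximizes $\E[f(Z)]$ for every convex $f$.
\item[(ii)] Any two of the sets $N_1,\ldots,N_d$ are nested or disjoint.
\end{enumerate}
Under \textup{(ii)}, an optimal law is obtained by imputing the outcomes in increasing order of $|N_j|$, each comonotonically with the running total of the records that miss it.
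\end{theorem}

Monotone attrition satisfies (ii) for any number of waves. When (ii) fails and $d\ge3$, I do not have an explicit description of the extremal laws.

\section{Conclusion}\label{sec:conc}

Selectively incomplete records replace the comonotone coupling by the family of ironings of one identified function. This description yields sharp bounds on the usual measures of dependence between two outcomes, under any observation mechanism. It also shows exactly when the pointwise FH bounds are attained by one law, and that they lose at most a factor of two otherwise. An explicit theory for general scores of three or more outcomes remains open.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The map $Q_j$ sends Lebesgue measure on $(0,m)$ to $\nu_j$, and sends $\alpha_j$ to $\mu_j$. Pushing a rank completion forward by $(Q_1,Q_2)$ and adding $G$ therefore gives a compatible law. It satisfies \eqref{eq:HC}, because $Q_j(t)\le x$ if and only if $t\le\nu_j(x)$.

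Conversely, take a compatible law. On the incomplete records, put $U_j=\nu_j(X_j-)+\xi_j\nu_j(\{X_j\})$, with $\xi_j$ uniform on $(0,1)$ and independent of $(S,X)$. Then $U_j$ is distributed as Lebesgue measure on $(0,m)$, and $Q_j(U_j)=X_j$ almost everywhere \citep{Ruschendorf}. The conditional law of $U_j$ given $X_j$ is the same under every pattern. Hence $U_j$ has density $(\mathrm d\mu_j/\mathrm d\nu_j)\circ Q_j$ on $\{S=\{j\}\}$. The distributions of $(U_1,U_2)$ on the three incomplete patterns form the required rank completion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
The measure $\gamma_1+\gamma_\varnothing$ has marginals $\alpha_1+V$ and $\rho_2$. The measure $\gamma_2$ has marginals $\rho_1-V$ and $\alpha_2$. Thus $V$ is admissible, and the classical FH inequality for these two measures gives $C\le C_V$.

Conversely, for admissible $V$, the two terms of \eqref{eq:CV} are the comonotone couplings of these pairs of marginals. Take the second as $\gamma_2$. Split the first into $\gamma_1$ and $\gamma_\varnothing$, using as weights the densities of $\alpha_1$ and $V$ with respect to $\alpha_1+V$. This is a rank completion supported on two comonotone sets. Expanding the sum of minima gives
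\[
C_V=\min\{u,\ v,\ \alpha_1(u)+\alpha_2(v)+V(u),\ \rho_1(u)+\rho_2(v)-V(u)\}.
\]
Since $\alpha_1(u)+\alpha_2(v)=(u\wedge v)-\ell$ and $\rho_1(u)+\rho_2(v)=(u\wedge v)+h$, this is \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iron}]
(i) Suppose $t<t'$ and $W(t)<W(t')$. Let $t_-$ be the last point with $W(t_-)=W(t)$, and $t_+$ the first with $W(t_+)=W(t')$. Then $t\le t_-<t_+\le t'$. The function $W$ is not locally constant at $t_-$ or $t_+$, so it equals $g$ at both. As $g=\rho_1-\alpha_2$,
\[
W(t')-W(t)=g(t_+)-g(t_-)\le\rho_1(t_+)-\rho_1(t_-)\le\rho_1(t')-\rho_1(t).
\]
Hence $\rho_1-W$ is nondecreasing.

(ii) By Lemma~\ref{lem:rank} and Proposition~\ref{prop:V}, $H\le H_V$ for some admissible $V$. Note that $V=g$ at $0$ and at $m$. In the manner of the rising sun lemma, define
\[
W(t)=\begin{cases}
\min_{[t,b]}g&\text{if $t$ lies in a component $(a,b)$ of $\{V<g\}$},\\
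\max_{[a,t]}g&\text{if $t$ lies in a component $(a,b)$ of $\{V>g\}$},\\
g(t)&\text{if }V(t)=g(t).
\end{cases}
\]
In the first case $g(z)\ge V(z)\ge V(t)$ for $z\in[t,b]$, so $V(t)\le W(t)\le g(t)$. In the second case, similarly, $g(t)\le W(t)\le V(t)$. Thus $W$ lies between $V$ and $g$ everywhere, and is continuous at each point where $V=g$. On each component, $W$ is continuous and nondecreasing, runs from $V(a)$ to $V(b)$, and is locally constant where it differs from $g$. It follows that $W$ is an ironing.

By \eqref{eq:between}, $g(u)\in[\ell(u,v),h(u,v)]$ for every $v$. Moving from $V(u)$ toward $g(u)$ cannot increase the distance to this interval. Hence $C_V\le C_W$ by \eqref{eq:dist}.

(iii) Without atoms, the range of each $\nu_j$ contains $(0,m)$, so $H_W\le H_{W'}$ implies $C_W\le C_{W'}$. On the diagonal this reads $|W'-g|\le|W-g|$. Thus $W'=W$ on $\{W=g\}$. On a component of $\{W\ne g\}$, the function $W$ is constant, and $W'$ is monotone with the same endpoint values. Hence $W'=W$ everywhere. Distinct ironings therefore give incomparable laws, and the claim follows from (ii).
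\end{proof}

\begin{proof}[Proof of identity \eqref{eq:hoeff}]
By the definition of $\kappa$,
\[
c(x,y)-c(x,0)-c(0,y)+c(0,0)=\int(\ind\{x\le a\}-\ind\{0\le a\})(\ind\{y\le b\}-\ind\{0\le b\})\dd\kappa(a,b).
\]
For fixed $(x,y)$, the integrand does not change sign. The left side is integrable under $H$ and $H'$, so Fubini's theorem applies. All terms that depend only on the marginals cancel in the difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
For nondecreasing $V:\R\to[0,w]$, put $J(V)=\int\dist(V(x),[\ell^\circ,h^\circ])\dd\kappa$. By Proposition~\ref{prop:V}, \eqref{eq:clip} and \eqref{eq:hoeff}, every compatible law satisfies $\int c\dd H\le\overline U_c-J(V)$ for some such $V$. For an ironing $W$, the law $H_W$ gives equality with $V=W\circ\nu_1$. Also,
\[
\dist(V(x),[\ell,h])=\dist(V(x),[\ell^\circ,h^\circ])+\Hco(x,y)-\overline H(x,y).
\]
It therefore suffices to show that the stated $W$ is an ironing and that, for every $V$,
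\begin{equation}\label{eq:goal}
J(W\circ\nu_1)\le\int_0^w\Lambda(s,t(s))\dd s\le J(V).
\tag{A.1}
\end{equation}
For $s\in(0,w)$, let $Z_s=\{t:g(t)=s\}$. This is a nonempty compact subset of $(0,m)$. Recall that $u=\nu_1(x)$ and $v=\nu_2(y)$.

\emph{Moving to a crossing.}
Suppose $g(t)>s$, and let $t^*$ be the last point of $Z_s$ before $t$. By \eqref{eq:between}, $h\ge s$ whenever $u\in[t^*,t]$. Replacing $t$ by $t^*$ thus leaves the second term of $\Lambda$ unchanged, and does not increase the first. If $g(t)<s$, the first point of $Z_s$ after $t$ serves in the same way. Hence the infimum of $\Lambda(s,\cdot)$ over $Z_s$ equals its infimum over $[0,m]$.

\emph{Existence of $t(s)$.}
Let $t\in Z_s$. If $u<t$ and $\ell>s$, then $g>s$ between $u$ and $v$, so both lie in $(\min Z_s,t)$. If $u>t$ and $h<s$, then both lie in $(t,\max Z_s)$. The two sets defining $\Lambda(s,t)$ are thus contained in a bounded subset of $\R^2$ that depends only on $s$. On either set, $u\notin Z_s$. Dominated convergence now shows that $\Lambda(s,\cdot)$ is finite and continuous on $Z_s$. It therefore has a smallest minimizer $t(s)$.

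\emph{Monotonicity.}
Let $s<s'$, $t=t(s)$ and $t'=t(s')$. These ranks are distinct; suppose $t'<t$. Both $\Lambda(s,t')$ and $\Lambda(s',t)$ are at most $\Lambda(s,t)+\Lambda(s',t')$, which is finite. Optimality of $t'$ over $[0,m]$ gives
\begin{align*}
0\le\Lambda(s',t)-\Lambda(s',t')
&=\kappa\{t'\le u<t,\ \ell>s'\}-\kappa\{t'<u\le t,\ h<s'\}\\
&\le\kappa\{t'\le u<t,\ \ell>s\}-\kappa\{t'<u\le t,\ h<s\}
=\Lambda(s,t)-\Lambda(s,t').
\end{align*}
Since $g(t')>s$, the first step yields $t^*\in Z_s$ with $t^*<t'$ and $\Lambda(s,t^*)\le\Lambda(s,t)$. This contradicts the choice of $t$. Hence $t(\cdot)$ is strictly increasing.

It follows that $W$ is continuous and nondecreasing, with $W(0)=0$, $W(m)=w$ and $W(t(s))=s=g(t(s))$. So $W=g$ on the closure of the range of $t(\cdot)$, and $W$ is locally constant elsewhere. Thus $W$ is an ironing.

\emph{Integration over levels.}
For $z\in[0,w]$,
\[
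\dist(z,[\ell^\circ,h^\circ])=\int_0^w\bigl(\ind\{z<s<\ell\}+\ind\{h<s<z\}\bigr)\dd s,
\]
and $z<s$ may be replaced by $z\le s$. Now $W(u)<s$ implies $u<t(s)$, and $W(u)>s$ implies $u>t(s)$. Tonelli's theorem gives the first inequality in \eqref{eq:goal}.

For the second, let $t=\sup\{\nu_1(x):V(x)\le s\}$, with $\sup\varnothing=0$. Then $\nu_1(x)<t$ implies $V(x)\le s$, and $\nu_1(x)>t$ implies $V(x)>s$. Therefore
\[
\kappa\{V\le s<\ell\}+\kappa\{h<s<V\}\ge\Lambda(s,t)\ge\Lambda(s,t(s)).
\]
Integrating over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tau}]
Laws with the same continuous marginals satisfy $\int H\dd H'=\int H'\dd H$. Hence
\begin{equation}\label{eq:taudiff}
\tau(H')-\tau(H)=4\int(H'-H)\dd(H'+H).
\tag{A.2}
\end{equation}
In particular, $\tau$ is concordance-increasing, and by Theorem~\ref{thm:iron} it suffices to maximize over ironings.

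I claim that $C_W(u,v)=u\wedge v$ on the support of $C_W$. Otherwise both open quadrants to the northwest and southeast of some support point have positive mass. The support then contains three pairwise discordant points, which is impossible in a union of two comonotone sets. This is a continuous form of the equality case in the inequality of \citet{DG}.

Thus $\Hco-H_W$ vanishes almost everywhere for the measure $H_W-G$. By \eqref{eq:taudiff} and \eqref{eq:dist},
\[
\tau(H_W)=\tau(\Hco)-4\int\dist\bigl(W(u),[\ell,h]\bigr)\dd(G+\Hco).
\]
Apply Theorem~\ref{thm:formula} with $\kappa=G+\Hco$, that is, with $c(x,y)=\kappa([x,\infty)\times[y,\infty))$. It shows that the minimum over ironings equals the minimum over all nondecreasing $V$. If $G=0$, then $\tau(\Hco)=1$, and under $\Hco$ the ranks equal $(t,t)$ with $t$ uniform on $[0,1]$. Since $\ell(t,t)=h(t,t)=g(t)$, the second formula follows.
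\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
If $\overline H$ is compatible, Proposition~\ref{prop:V} and \eqref{eq:clip} give a nondecreasing $V$ with $\ell^\circ(x,y)\le V(x)\le h^\circ(x,y)$ for all $(x,y)$. This implies \eqref{eq:unif}.

Conversely, under \eqref{eq:unif} the function $V(x)=\sup\{\ell^\circ(x_0,y):x_0\le x,\ y\in\R\}$ has these properties. Apply Theorem~\ref{thm:formula} with a finite $\kappa$ that charges every rational point. Since $J(V)=0$, the optimal law $H_W$ equals $\overline H$ at all rational points. By right-continuity, the two agree everywhere.

If $g^\circ$ is nondecreasing, \eqref{eq:unif} follows from \eqref{eq:between}. If there are no atoms, thresholds with ranks $(t,t)$ and $(t',t')$ exist for all $0<t<t'<m$. At these thresholds, \eqref{eq:unif} reads $g^\circ(t)\le g^\circ(t')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
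\emph{Construction.}
Let $M(t)=\max_{[0,t]}g^\circ$ and $N(t)=\min_{[t,m]}g^\circ$. Both are ironings, so $V=(M+N)/2$ is admissible. Put $C^+=C_V$, and obtain $C^-$ by the same construction in the reflected problem.

Fix $(u,v)$ and let $\Delta=\overline C-\underline C$. By \eqref{eq:between}, $N(u)\le h^\circ$ and $M(u)\ge\ell^\circ$. Hence \eqref{eq:clip} gives
\[
d_1:=\overline C-C_M=(M(u)-h^\circ)_+,\qquad
d_2:=\overline C-C_N=(\ell^\circ-N(u))_+,
\]
and $\overline C-C^+\le\frac12\max\{d_1,d_2\}$. Likewise, $C^--\underline C\le\frac12\max\{d_3,d_4\}$, where $d_3,d_4$ are the corresponding quantities in the reflected problem. It suffices to prove
\begin{equation}\label{eq:dd}
d_i+d_k\le\Delta,\qquad i\in\{1,2\},\ k\in\{3,4\}.
\tag{A.3}
\end{equation}
Each $d_i$ is the distance from an endpoint of $[\underline C,\overline C]$ to a point of that interval, so $d_i\le\Delta$. Only the case where both terms are positive remains.

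\emph{Bounds on the four gaps.}
Write $a_1=\alpha_1(u)$, $r_1=\rho_1(u)$, $a_2=\alpha_2(v)$ and $r_2=\rho_2(v)$. Let $\bar a_j=\alpha_j(m)-a_j$ and $\bar r_j=\rho_j(m)-r_j$. These numbers are nonnegative, and
\begin{equation}\label{eq:mass}
r_1+\bar r_1=a_2+\bar a_2+w,\qquad r_2+\bar r_2=a_1+\bar a_1+w.
\tag{A.4}
\end{equation}
Define
\[
\delta(a_1,r_1;a_2,r_2)=\min\{r_1,r_2,w\}-\max\{r_1-a_2,\ r_2-a_1,\ 0\}.
\]
Suppose $d_1>0$. Then $M(u)=g^\circ(t)$ for some $t\le u$ with $g(t)>h$. By \eqref{eq:between}, $t<u\wedge v$. Since $g\le\rho_j$ for both $j$, it follows that $M(u)\le\min\{r_1,r_2,w\}$. Also $h<w$, so $h^\circ=\max\{r_1-a_2,r_2-a_1,0\}$. Hence $d_1\le\delta(a_1,r_1;a_2,r_2)$.

Reflecting coordinate $j$ exchanges $(a_j,r_j)$ with $(\bar a_j,\bar r_j)$. Reflecting both replaces $g(t)$ by $w-g(m-t)$, and exchanges the roles of $M$ and $N$. Therefore, whenever the left side is positive,
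\[
d_2\le\delta(\bar a_1,\bar r_1;\bar a_2,\bar r_2),\qquad
d_3\le\delta(a_1,r_1;\bar a_2,\bar r_2),\qquad
d_4\le\delta(\bar a_1,\bar r_1;a_2,r_2).
\]

\emph{Comparison with the pointwise width.}
By \eqref{eq:env} and its reflection,
\begin{align*}
\Delta={}&\min\{a_1+r_1,\ a_2+r_2,\ r_1+r_2,\ a_1+a_2+w\}\\
&+\min\{a_1+r_1,\ \bar a_2+\bar r_2,\ r_1+\bar r_2,\ a_1+\bar a_2+w\}-(a_1+r_1).
\end{align*}
Expanding and using \eqref{eq:mass} shows that $\Delta$ is the smallest entry of
\[
\begin{pmatrix}
a_1+r_1&\bar a_2+\bar r_2&r_1+\bar r_2&a_1+\bar a_2+w\\
a_2+r_2&\bar a_1+\bar r_1&\bar a_1+a_2+w&\bar r_1+r_2\\
r_1+r_2&\bar a_1+\bar a_2+w&\bar a_1+r_1+w&\bar a_2+r_2+w\\
a_1+a_2+w&\bar r_1+\bar r_2&a_2+\bar r_2+w&a_1+\bar r_1+w
\end{pmatrix}.
\]
The set of entries and the identities \eqref{eq:mass} are invariant under both reflections and under exchanging the indices $1$ and $2$. These symmetries carry the pair $(1,3)$ in \eqref{eq:dd} to the other three pairs. It is therefore enough to bound each entry below by $\delta+\delta'$, where $\delta=\delta(a_1,r_1;a_2,r_2)$ and $\delta'=\delta(a_1,r_1;\bar a_2,\bar r_2)$.

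By definition,
\[
\delta\le\min\{a_1,a_2,r_1,r_2,w\},\qquad
\delta'\le\min\{a_1,\bar a_2,r_1,\bar r_2,w\}.
\]
This settles the eight entries that contain $w$, as well as $a_1+r_1$, $r_1+r_2$ and $r_1+\bar r_2$. The other five entries are covered by
\begin{align*}
\delta+\delta'&\le(r_2-r_1+a_2)+r_1=a_2+r_2,\\
\delta+\delta'&\le r_1+(\bar r_2-r_1+\bar a_2)=\bar a_2+\bar r_2,\\
\delta+\delta'&\le(w-r_1+a_2)+\bar a_2=\bar r_1.
\end{align*}
This proves \eqref{eq:dd}, and hence $C^+-C^-\ge\Delta/2$. The statement about scores follows from \eqref{eq:hoeff}.

\emph{Optimality of the constant.}
In the three-point example, $0\le g\le w$, and the data are invariant under reflection. The pointwise bounds are therefore classical, and the outer covariance interval is $[-2/3,2/3]$. Since $R_1(\{1\})=R_2(\{1\})=0$ and no record is complete, the events $\{X_1=1\}$ and $\{X_2=1\}$ are almost surely disjoint. Thus $(X_1-1)(X_2-1)$ is nonzero with probability $1/3$, and the covariance lies in $[-1/3,1/3]$. The uniform law on $\{(0,0),(1,2),(2,1)\}$ and its reflection are compatible and attain these endpoints.
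\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
For an empirical distribution function, the uniform error exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ \citep{Massart}. The same holds for a subdistribution, by placing the remaining mass at $+\infty$. Apply this to the estimates of $\mu_1,\mu_2,R_1,R_2$. Hoeffding's inequality gives the same probability bound for an error above $\varepsilon$ in $w$, and for an error above $\varepsilon\kappa(\R^2)$ in $\int G\dd\kappa$.

Outside these six events, the error in $\int\Psi_V\dd\kappa$ is at most $3\varepsilon\kappa(\R^2)$ for every $V$. Truncating $V$ at $w$ or at its estimate moves it by at most $\varepsilon$, and $\Psi_V$ is $1$-Lipschitz in $V(x)$. This contributes at most another $\varepsilon\kappa(\R^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lam}]
For finite measures on $\R$ with equal mass and finite first moments, write $\eta\preceq\eta'$ if $\int f\dd\eta\le\int f\dd\eta'$ for all convex $f$. This relation is preserved when measures are added. I also use the following classical fact \citep{MN}. If $\eta\preceq\eta'$, and $R$ has the same mass and a finite first moment, then the sum under any coupling of $\eta$ and $R$ is dominated in $\preceq$ by the comonotone sum of $\eta'$ and $R$. Indeed, upper-tail integrals of quantile functions characterize $\preceq$, and they are subadditive in general and additive for comonotone sums.

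\emph{Sufficiency.}
Label the outcomes so that $|N_1|\le\cdots\le|N_d|$, and put
\[
Z_k=\sum_{j\in S}X_j+\sum_{j\le k,\ j\notin S}X_j.
\]
At step $k$, on $\{S\in N_k\}$, draw $X_k$ with distribution $R_k$ comonotonically with $Z_{k-1}$, randomizing at ties. The resulting law is compatible.

Call $\mathcal N\subseteq\mathcal T$ \emph{$k$-closed} if each $N_j$ with $j\le k$ is contained in $\mathcal N$ or disjoint from it. I claim that, for $k$-closed $\mathcal N$, the constructed law gives the $\preceq$-greatest distribution of $Z_k$ on $\{S\in\mathcal N\}$. For $k=0$, this distribution is identified.

Assume the claim for $k-1$. By (ii) and the labeling, $N_k$ is $(k-1)$-closed. The classical fact then gives the claim for $Z_k$ on $\{S\in N_k\}$. If $\mathcal N$ is $k$-closed, then $\mathcal N\setminus N_k$ is $(k-1)$-closed, and $Z_k=Z_{k-1}$ on these patterns. Since $\mathcal N\cap N_k$ is $N_k$ or empty, adding the two parts completes the induction. Taking $k=d$ and $\mathcal N=\mathcal T$ proves (i).

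\emph{Necessity.}
Suppose $N_1$ and $N_2$ are neither nested nor disjoint. Then $\mathcal T$ contains three patterns whose intersections with $\{1,2\}$ are $\varnothing$, $\{1\}$ and $\{2\}$. Place the three-point example on them, and set all other outcomes to zero. The uniform laws on $\{(0,0),(1,2),(2,1)\}$ and on $\{(2,2),(1,0),(0,1)\}$ are compatible. A law as in (i) must therefore satisfy
\[
\Pp(X_1=X_2=0)=\E[(1-Z)_+]\ge\tfrac13,\qquad
\Pp(X_1=X_2=2)=\E[(Z-3)_+]\ge\tfrac13 .
\]
The marginals then force $\Pp(X_1=X_2=1)=1/3$. This probability is zero under every compatible law, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Best et al.(2000)]{BCU} Best, M.~J., N.~Chakravarti, and V.~A. Ubhaya (2000). Minimizing separable convex functions subject to simple chain constraints. \emph{SIAM Journal on Optimization} 10, 658--672.
\bibitem[Cambanis et al.(1976)]{CSS} Cambanis, S., G.~Simons, and W.~Stout (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 36, 285--294.
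\bibitem[Diaconis and Graham(1977)]{DG} Diaconis, P. and R.~L. Graham (1977). Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society B} 39, 262--268.
\bibitem[Fan et al.(2017)]{FGZ} Fan, Y., E.~Guerre, and D.~Zhu (2017). Partial identification of functionals of the joint distribution of ``potential outcomes''. \emph{Journal of Econometrics} 197, 42--59.
\bibitem[Fr\'echet(1951)]{Frechet} Fr\'echet, M. (1951). Sur les tableaux de corr\'elation dont les marges sont donn\'ees. \emph{Annales de l'Universit\'e de Lyon A} 14, 53--77.
\bibitem[Hoeffding(1940)]{Hoeffding} Hoeffding, W. (1940). Massstabinvariante Korrelationstheorie. \emph{Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin} 5, 181--233.
\bibitem[Massart(1990)]{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
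\bibitem[Meilijson and N\'adas(1979)]{MN} Meilijson, I. and A.~N\'adas (1979). Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability} 16, 671--677.
\bibitem[Myerson(1981)]{Myerson} Myerson, R.~B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\bibitem[Nutz and Wang(2022)]{NutzWang} Nutz, M. and R.~Wang (2022). The directional optimal transport. \emph{Annals of Applied Probability} 32, 1400--1420.
\bibitem[R\"uschendorf(2009)]{Ruschendorf} R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.
\bibitem[Sakaguchi(2025)]{Sakaguchi} Sakaguchi, S. (2025). The identification power of combining experimental and observational data for distributional treatment effect parameters. arXiv:2508.12206.
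\bibitem[Tabri(2026)]{Tabri} Tabri, R.~V. (2026). Sharp Fr\'echet--Hoeffding bounds under selectively incomplete observation. arXiv:2611.03075.
\bibitem[Tchen(1980)]{Tchen} Tchen, A.~H. (1980). Inequalities for distributions with given marginals. \emph{Annals of Probability} 8, 814--827.
\bibitem[Tian and Pearl(2000)]{TianPearl} Tian, J. and J.~Pearl (2000). Probabilities of causation: Bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence} 28, 287--313.
\bibitem[Topkis(1978)]{Topkis} Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research} 26, 305--321.
\bibitem[Zeng et al.(2025)]{ZAB} Zeng, Y., N.~M. Adams, and D.~A. Bodenham (2025). Exact bounds of Spearman's footrule in the presence of missing data with applications to independence testing. arXiv:2501.11696.
\end{thebibliography}
\end{document}
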